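# Efficiency and Robustness of Greedy Pair Switching with Gaussian Covariates: Thresholds at Dimensions log n and log² n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the greedy pair-switching design for $n$ subjects with binary outcomes and $p$ Gaussian covariates. The search is stopped when the Mahalanobis imbalance falls to a vanishing fraction of its initial mean, the fraction being at least $(p/n)^{1/10}$. For $p\le n^{1/12}$, we prove that the largest eigenvalue of the assignment covariance matrix is bounded if and only if $p$ is at least of order $\log^2 n$. If $\log^2 n/(2p)\to\gamma<\infty$, we determine the whole matrix in operator norm and show that this eigenvalue tends to $e^\gamma$. The Cochran–Mantel–Haenszel (CMH) interval is then asymptotically valid for arbitrary success probabilities with nondegenerate variance. Below the threshold, some binary outcome makes the design unboundedly less precise than complete randomization. For Lipschitz single-index models and $p=o(n)$, we find the limit law of the difference in means, which changes at a second threshold. The design gains nothing over complete randomization when $p\ll\log n$, and it removes the entire linear part of the variance when $p\gg\log n$. Consequently, with a fixed number of Gaussian covariates, balancing additional columns of pure noise can improve both asymptotic precision and robustness.

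## 1 Introduction

An even number $n$ of subjects is to be divided equally between treatment and control. Subject $i$ has covariates $x_i\in\mathbb R^p$, which are known in advance and form the rows of a matrix $X$. A balanced design is a random vector $W\in\{-1,+1\}^n$ with $\sum_iW_i=0$ and $\mathbb E[W]=0$, where $+1$ stands for treatment. We write $\Sigma_W:=\mathbb E[WW^\top]$ and denote its largest eigenvalue by $\lambda_{\max}$. The uniform law on all equal splits is the balanced complete randomization design (BCRD).

We work in Neyman's nonparametric model. Given the covariates, the potential outcomes are independent Bernoulli variables with mean vectors $p_T$ and $p_C$. With $Y$ denoting the observed responses, the average effect $\tau:=\frac1n\sum_i(p_{T,i}-p_{C,i})$ is estimated by $\hat\tau:=\frac2nW^\top Y$. Put $v:=(p_T+p_C)/2$ and $\eta:=(p_T-p_C)/2$. Kapelner et al. (2023) showed that

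$$\frac n4\mathrm{Var}[\hat\tau]=\nu_n^2+\frac1nv^\top\Sigma_Wv,\qquad \nu_n^2:=\frac1{2n}\sum_i\big[p_{T,i}(1-p_{T,i})+p_{C,i}(1-p_{C,i})\big].\tag{1}$$

Thus $\lambda_{\max}$ measures how badly a design can perform, as in the accidental bias of Efron (1971).

Azriel, Krieger and Kapelner (2026) estimate this variance by $V_{CMH}:=\frac4{n^2}Y^\top\Sigma_WY$. Under local alternatives, they prove that it is tight if $\lambda_{\max}$ is bounded, and consistent if the absolute row sums of $\Sigma_W$ are bounded. Their confidence interval also needs asymptotic normality of $\hat\tau$. These properties are available for blocking, and the authors ask when the two bounds hold for other designs.

One of the best performers in their simulations, which use Gaussian covariates, is the greedy pair-switching design of Krieger et al. (2019). It starts from BCRD and repeatedly exchanges the treated and control subjects whose exchange most reduces the imbalance. For fixed $p$, Krieger et al. obtain mean differences of order $n^{-(1+2/p)}$ and find the design nearly as random as BCRD. Neither property determines $\lambda_{\max}$ or the distribution of $\hat\tau$.

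Related designs are better understood. Rerandomization (Morgan and Rubin, 2012) has a limit theory due to Li et al. (2018), extended to growing $p$ by Wang and Li (2022). That theory relies on uniform sampling from the acceptable allocations. Harshaw et al. (2024) bound $\lambda_{\max}$ by constructing a different algorithm. Zhu and Liu (2023) and Lu et al. (2024) propose randomized switching searches, and the variance bound of the former assumes normality and additive effects. Lu et al. (2026) develop a Metropolis–Hastings version. A recent review (arXiv:2512.05290) notes the lack of distribution theory for searches that do not sample uniformly.

Our goal is to determine both the robustness and the precision of the greedy design with Gaussian covariates. Both depend on how $p$ grows with $n$. The table summarizes the results under the stopping rule of Section 2.1. Its middle column refers to Lipschitz single-index models with a nonzero linear component.

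| Dimension | Linear part of the variance | Limit of $\lambda_{\max}$ |
|---|---|---|
| $p\ll\log n$ | not reduced | $\infty$ |
| $p\asymp\log n$ | replaced by a non-normal term | $\infty$ |
| $\log n\ll p\ll\log^2n$ | removed | $\infty$ |
| $p\sim\log^2n/(2\gamma)$ | removed | $e^\gamma$ |
| $\log^2n\ll p\le n^{1/12}$ | removed | $1$ |

## 2 Theoretical Results

### 2.1 Setup

The covariates are drawn independently from a nonsingular normal distribution and then held fixed. The design is affine invariant, so we take $x_i\sim N(0,I_p)$. The dimension $p$ may depend on $n$. In the main text, probabilities and moments are conditional on $X$, and limits hold in probability over the draw of $X$. For matrices, $\|\cdot\|$ is the operator norm.

Let $\hat\Sigma$ be the sample covariance matrix of the covariates. The imbalance of an allocation $w$ is

$$M(w):=\frac1n\,w^\top X\hat\Sigma^{-1}X^\top w,$$

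which has mean $p$ under BCRD. The *greedy design* draws $W^0$ from BCRD. While $M$ exceeds a tolerance $a$, it makes the treated–control switch that lowers $M$ the most, breaking ties at random. It also stops if no switch lowers $M$. The output $W$ is a balanced design by symmetry. We assume throughout that

$$p=o(n),\qquad a/p\to0,\qquad a/p\ge(p/n)^{1/10}.\tag{2}$$

Section 2.5 treats a search that continues to an approximate local optimum.

### 2.2 Results for the Assignment Covariance

Let $H$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $X$. For $\gamma\ge0$ define

$$\zeta_i:=\frac{\|x_i\|^2-p}{\sqrt{2p}},\qquad \rho_i:=\exp\big(\sqrt\gamma\,\zeta_i-\gamma/2\big),\qquad D:=\mathrm{diag}(\rho_1,\dots,\rho_n).$$

The variable $\zeta_i$ is a standardized measure of the leverage of subject $i$. Our main result shows that the search acts as a regression adjustment with weights $\rho_i$. It is proved in Section A.3 of the Supporting Information.

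**Theorem 1.** *Consider the greedy design with Gaussian covariates under Condition (2). Suppose that $p\le n^{1/12}$ and $\log^2n/(2p)\to\gamma\in[0,\infty)$. Then*

$$W=W^0-\frac1nDXX^\top W^0+\mathcal R,\qquad \big\|\mathbb E[\mathcal R\mathcal R^\top]\big\|\to0,\tag{3}$$

*and*

$$\Big\|\Sigma_W-(I-H)-\frac1n(D-I)XX^\top(D-I)\Big\|\to0.\tag{4}$$

*The $p$ largest eigenvalues of $\Sigma_W$ tend to $e^\gamma$, the $p+1$ smallest tend to $0$, and all others tend to $1$.*

Combining Equations (1) and (4) gives, uniformly over $p_T,p_C\in[0,1]^n$,

$$\frac n4\mathrm{Var}[\hat\tau]=\nu_n^2+\frac1n\|(I-H)v\|^2+\Big\|\frac1nX^\top(D-I)v\Big\|^2+o(1).\tag{5}$$

The second term is the residual variance from a least-squares fit of $v$. The third is the cost of greed, and it vanishes when $\gamma=0$. In that case the design matches least squares for all outcomes at once.

The scale $\log^2n$ has a simple origin. The search moves subjects whose covariates extend about $\sqrt{\log n}$ in the direction of the initial imbalance. Their squared norms are therefore shifted by about $\log n$, while the standard deviation of a squared norm is $\sqrt{2p}$. When $p\ll\log^2n$, every run of the search draws on the same small group of high-leverage subjects. The next theorem, proved in Section A.4, shows the consequence.

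**Theorem 2.** *Consider the greedy design with Gaussian covariates under Condition (2), and suppose that $p=o(\log^2n)$. Then $\lambda_{\max}\to\infty$. Moreover, there is $v\in\{0,1\}^n$, depending on $X$, such that for $p_T=p_C=v$ the ratio of $\mathrm{Var}[\hat\tau]$ to its value under BCRD tends to infinity.*

Together, the two theorems answer both parts of the question of Azriel et al. (2026) for this design. The proof of the following corollary is also in Section A.4.

**Corollary 1.** *Consider the greedy design with Gaussian covariates under Condition (2), with $p\le n^{1/12}$. Then $\lambda_{\max}$ is bounded in probability if and only if $\liminf p/\log^2n>0$, and it tends to $1$ if and only if $p/\log^2n\to\infty$. In every case, $\max_i\sum_j|(\Sigma_W)_{ij}|\to\infty$.*

### 2.3 Inference with the CMH Estimator

By Corollary 1, the row-sum condition of Azriel et al. (2026) fails throughout this range. Their interval is nevertheless valid in the regime of Theorem 1, with no outcome model and no restriction to local alternatives. The proof is in Section A.5.

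**Theorem 3.** *Under the assumptions of Theorem 1, let $p_T,p_C\in[0,1]^n$ depend on $X$ in any way, with $n\mathrm{Var}[\hat\tau]$ bounded away from zero. Then $(\hat\tau-\tau)/\sqrt{\mathrm{Var}[\hat\tau]}$ converges in distribution to $N(0,1)$, and*

$$nV_{CMH}=n\mathrm{Var}[\hat\tau]+\frac4n(W\odot\eta)^\top\Sigma_W(W\odot\eta)+o_P(1),\tag{6}$$

*where $\odot$ is the entrywise product. Hence $\hat\tau\pm z_{1-\alpha/2}\sqrt{V_{CMH}}$ has asymptotic coverage at least $1-\alpha$. The coverage tends to $1-\alpha$ if $\|\eta\|^2=o(n)$.*

### 2.4 Results for Single-Index Models

The outcome in Theorem 2 depends on leverage. When the outcome depends on one linear combination of the covariates, fewer dimensions suffice, and we can treat the whole range $p=o(n)$.

Suppose that $p_{T,i}=h_T(b^\top x_i)$ and $p_{C,i}=h_C(b^\top x_i)$. Here $b$ is a nonrandom unit vector and $h_T,h_C:\mathbb R\to[0,1]$ are fixed Lipschitz functions. This includes the logistic model simulated by Azriel et al. (2026). Let $Z,Z'$ be independent standard normal variables, and define

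$$g:=\frac{h_T+h_C}2,\qquad \bar g(y):=\mathbb E[g(y+Z)],\qquad \beta:=\mathbb E[Zg(Z)]=\bar g'(0),$$

$$\sigma^2:=\tfrac12\mathbb E\big[h_T(Z)(1-h_T(Z))+h_C(Z)(1-h_C(Z))\big]+\mathrm{Var}[g(Z)]-\beta^2.$$

Under BCRD, $\frac n4\mathrm{Var}[\hat\tau]\to\sigma^2+\beta^2$. We call $\beta^2$ the linear part of the variance. For $0<\kappa<\infty$ put

$$\Psi_\kappa(z):=\frac{\sqrt\kappa}2\Big[\bar g\big(z/\sqrt\kappa\big)-\bar g\big(-z/\sqrt\kappa\big)\Big],$$

and extend this by its limits $\Psi_0(z):=0$ and $\Psi_\infty(z):=\beta z$. The next theorem is proved in Section A.6.

**Theorem 4.** *Consider the greedy design with Gaussian covariates under Condition (2) and the single-index model above. If $p/\log n\to\kappa\in[0,\infty]$, then*

$$\frac{\sqrt n}2(\hat\tau-\tau)\xrightarrow{d}\sigma Z'+\beta Z-\Psi_\kappa(Z),\qquad \frac n4\mathrm{Var}[\hat\tau]\to\sigma^2+\mathbb E\big[(\beta Z-\Psi_\kappa(Z))^2\big].$$

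Suppose that $\beta\ne0$. Since $\Psi_\kappa$ is bounded for finite $\kappa$, the limiting variance equals $\sigma^2$ exactly when $\kappa=\infty$. For $\kappa=0$ the limit is that of BCRD, even though the covariate means are balanced.

For $0<\kappa<\infty$, the function $\beta z-\Psi_\kappa(z)$ is unbounded and is $O(|z|^3)$ near zero. So $\beta Z-\Psi_\kappa(Z)$ is not constant and has no bounded density. By Cramér's decomposition theorem, the limit law is then not normal.

Rerandomization behaves in the opposite way. It removes the linear part only when the negative logarithm of its acceptance probability is much larger than $p$ (Wang and Li, 2022). With polynomially many draws it therefore needs $p\ll\log n$, whereas greedy switching needs $p\gg\log n$.

The theorems also show that irrelevant covariates can help. Start with a fixed number of Gaussian covariates and append $\lceil\log^3n\rceil$ independent Gaussian columns before running the search. The limit of $\frac n4\mathrm{Var}[\hat\tau]$ falls from $\sigma^2+\beta^2$ to $\sigma^2$, and the limit of $\lambda_{\max}$ falls from infinity to one.

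### 2.5 Running the Search Longer

The original algorithm runs to a local optimum. Our conclusions about $\hat\tau$ extend to an approximate local optimum, as shown in Section A.7.

**Proposition 1.** *Let the covariates be Gaussian with $p\le n^{1/12}$. Suppose that the search ignores the tolerance $a$ and runs until no switch lowers $M$ by more than $n^{-6/5}$. Then Equation (5) and Theorems 2, 3 and 4 remain true under their other assumptions.*

We do not claim the operator-norm statements (3) and (4) for this longer search.

## 3 Numerical Illustration

Theorem 4 can be evaluated in closed form when $g$ is the normal distribution function $\Phi$. Then $\bar g(y)=\Phi(y/\sqrt2)$ and $\beta^2=1/(4\pi)$. With $t:=1/(2\kappa)$,

$$\mathbb E[Z\Psi_\kappa(Z)]=\frac{\beta}{\sqrt{1+t}},\qquad \mathbb E[\Psi_\kappa(Z)^2]=\frac{\beta^2}t\arcsin\frac t{1+t}.$$

The fraction of the linear part that the design removes is therefore $2(1+t)^{-1/2}-t^{-1}\arcsin\{t/(1+t)\}$.

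| $\kappa$ | $1/200$ | $1/32$ | $1/8$ | $1/2$ | $2$ |
|---|---|---|---|---|---|
| Fraction removed | 0.18 | 0.41 | 0.66 | 0.89 | 0.98 |

These are limiting values, not simulation results. In the simulations of Azriel et al. (2026), $p/\log n$ ranges from 0.18 to 2.4, where the formula exceeds 0.7. The good performance reported there is thus compatible with a gain that slowly disappears as $n$ grows with $p$ fixed.

## 4 Discussion

For Gaussian covariates, greedy pair switching has two critical dimensions. Its precision in single-index models changes at $\log n$, and its worst-case behavior changes at $\log^2n$. From the second threshold up to $n^{1/12}$, its covariance matrix has an explicit form and CMH intervals are valid without an outcome model.

A small Mahalanobis distance does not by itself guarantee a small variance. It also matters which subjects were moved to obtain it. In low dimension the search moves outliers, whose outcomes say little about the rest of the sample. In high dimension, a subject who is extreme in one random direction is typical in other respects, and the same search acts like least squares.

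Several questions remain. The proofs use rotational invariance, and other covariate distributions may have different thresholds. The exponent $1/12$ comes from our error bounds and is unlikely to be sharp. We have not controlled the last steps to an exact local optimum, nor the hybrid design that applies greedy switching to matched pairs.

---

# Supporting Information

## A Proofs

### A.1 Notation and Preliminary Bounds

From here on, $\mathbb P$ and $\mathbb E$ include the randomness of $X$, while $\mathbb P_X$ and $\mathbb E_X$ are conditional on $X$. The positive constants $c,C$ may change from line to line, and $n$ is large. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$\delta:=p/n,\qquad L:=\log(e/\delta),\qquad \ell:=pL,\qquad N:=\sqrt{np},$$

$$m:=N\delta^{1/4}L,\qquad \Gamma:=N\delta^{1/5},\qquad r:=\sqrt{na}.$$

Then $\delta\to0$, $\ell\ge\log n$ and $N\delta^{1/20}\le r=o(N)$. Both $\ell$ and $m\sqrt L$ are $o(\Gamma)$.

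Let $S_t$ be the value of $X^\top w$ after $t$ switches, and put $\|s\|_*^2:=s^\top\hat\Sigma^{-1}s$. The tolerance is met when $\|S_t\|_*\le r$. Let $K$ be the number of switches, let $A:=\{i:W_i\ne W_i^0\}$, and let $\Delta:=W^0-W$. Thus $\Delta_i=2W_i^0\,1\{i\in A\}$.

BCRD can be generated by pairing the subjects at random and tossing a coin in each pair. Hoeffding's inequality then gives, for fixed $u\in\mathbb R^n$,

$$\mathbb P\big(|u^\top W^0|>t\|u\|\big)\le2e^{-t^2/4}.\tag{7}$$

There is an event $\mathcal G$, with $\mathbb P(\mathcal G^c)=O(n^{-10})$, on which the following hold.

**(G1)** $\max_i\|x_i\|^2\le C(p+\log n)$, $\|S_0\|\le CN\sqrt L$ and $\|\hat\Sigma-I\|\le C\sqrt{\ell/n}$.

**(G2)** Let $\mathcal H$ be a half-space, or the intersection of a half-space with $\{\|x\|^2>p+L/2\}$. Suppose its Gaussian measure $\pi$ satisfies $n\pi\le N\sqrt L$. Then, in each arm of $W^0$, the number of subjects in $\mathcal H$ is within $m$ of $n\pi/2$.

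**(G3)** For every $k$ and every $u\in[-1,1]^n$ with at most $k$ nonzero entries,

$$\Big\|\sum_iu_ix_i\Big\|+\Big|\sum_iu_i(\|x_i\|-\sqrt p)\Big|\le C\Big(\sqrt{k\ell}+k\sqrt{\log(en/k)}\Big).$$

Indeed, given $W^0$, each arm is an independent Gaussian sample and $S_0\sim N(0,nI_p)$. So (G1) is standard (Vershynin, 2018, Chapters 3 and 4). The classes in (G2) have VC dimension at most $p+1$. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) bounds all their count errors simultaneously by $C(\sqrt{n\pi\ell}+\ell)$, which is at most $m$. For (G3), convexity reduces the claim to $u\in\{0,\pm1\}^n$. Gaussian concentration and a union bound over at most $(2en/k)^k$ such vectors then apply.

By Markov's inequality, $\mathbb P_X(\mathcal G^c)\le n^{-9}$ with probability tending to one. Hence $\mathcal G^c$ contributes negligibly to every moment below.

### A.2 Two Lemmas

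The first lemma shows that the search moves, up to a small error, the subjects who are most extreme in the direction of the *initial* imbalance. The reason is that its guaranteed progress nearly equals the largest progress that any set of that size could make in this direction.

**Lemma 1.** *On $\mathcal G$, let $s\ne0$ satisfy $\|s-S_0\|\le1$. Put $\theta:=s/\|s\|$ and $y_i:=W_i^0\theta^\top x_i$. Define $R>0$ and $B$ by*

$$2n\phi(R)=\max(\|s\|-r,\Gamma),\qquad B:=\{i:y_i>R\}.$$

*Then $(1-o(1))L\le R^2\le CL$, and:*

1. *the search meets its tolerance, with $K\le1+C\|S_0\|/\sqrt L$;*
2. *$|A\triangle B|\le CN\delta^{1/10}\sqrt L$;*
3. *if $p\le n^{1/12}$, there is a nonrandom $R_-\sim\sqrt L$ such that $R\ge R_-$ and $|\theta^\top x_i|\ge R_-$ for all $i\in A$.*

**Proof.** The bounds on $R$ follow from (G1) and the definition of $\Gamma$. Define

$$q(t):=\bar\Phi^{-1}(2t/n),\qquad J(t):=4\int_0^tq(t')\,dt'=2n\phi(q(t)).$$

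For $t\le N\sqrt L/2$ we have $q(t)^2\ge(1-o(1))L$. Also $q(m)\le C\sqrt L$.

*Step 1: guaranteed progress.* Suppose that $t+1+m\le N\sqrt L/2$, and let $\theta_t$ be the unit vector along $\hat\Sigma^{-1}S_t$. By (G2), at least $t+1$ initially treated subjects have $\theta_t^\top x_i>q(t+1+m)$. One of them is still treated after $t$ switches. Likewise, some current control has $\theta_t^\top x_j<-q(t+1+m)$.

Switching these two subjects subtracts $2(x_i-x_j)$ from $S_t$, and the greedy switch is at least as good. Expanding the squared norm and using (G1),

$$\|S_{t+1}\|_*\le\|S_t\|_*-4\big(1-C\sqrt{\ell/n}\big)q(t+1+m)+\frac{C\ell}{\|S_t\|_*}.\tag{8}$$

While $\|S_t\|_*>r$, the decrease is at least $4q(t+1+m)-\delta^{1/4}\ge3\sqrt L$. So the tolerance is met after at most $1+C\|S_0\|/\sqrt L\le CN$ switches, which is within the range assumed for $t$. This proves part 1.

Next, $4\sum_{j=1}^tq(j+m)\ge J(t)-J(m+1)$ and $J(m+1)\le Cm\sqrt L$. Replacing $\|S_t\|_*$ by $\|S_t\|$ costs at most $C\ell$. Summing the decreases gives

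$$\|S_t\|\le\|S_0\|-J(t)+C\Gamma,\qquad t\le K.\tag{9}$$

*Step 2: largest possible progress.* For any level $T$ with $n\bar\Phi(T)\le N\sqrt L$,

$$\sum_i(y_i-T)_+\le n\phi(T)-nT\bar\Phi(T)+C\Gamma.\tag{10}$$

To see this, write the left side as $\int_T^\infty\#\{i:y_i>y\}\,dy$. By (G2), the part of the integral below $q(m)$ is at most $n\int_T^\infty\bar\Phi+2mq(m)$. At most $4m$ subjects have $y_i>q(m)$, and by (G3) their $y_i$ sum to at most $Cm\sqrt L$. This proves (10).

*Step 3: comparison of $A$ and $B$.* Put $k:=n\bar\Phi(R)/2\le CN$, so that $J(k)=2n\phi(R)$. If $K\ge1$, then $\|S_K\|=r+O(\Gamma)$, because one switch moves $S_t$ by at most $C\sqrt\ell$. Equation (9) gives $J(K)\le J(k)+C\Gamma$. Moreover, $2\sum_{i\in A}y_i=\theta^\top(S_0-S_K)\ge J(k)-C\Gamma$. Hence

$$(K-k)R\le C\Gamma,\qquad \sum_{i\in A}y_i\ge n\phi(R)-C\Gamma.$$

Both inequalities also hold if $K=0$, since then $J(k)\le C\Gamma$. Using $|A|\le2K$ and (10),

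$$\sum_{i\in A\triangle B}|y_i-R|=\sum_i(y_i-R)_+-\sum_{i\in A}(y_i-R)\le2(K-k)R+C\Gamma\le C\Gamma.$$

Take $h:=\delta^{1/10}$. By (G2), at most $2hn\phi(R-h)+4m\le ChN\sqrt L$ subjects have $|y_i-R|\le h$. At most $C\Gamma/h$ other subjects lie in $A\triangle B$. This proves part 2.

*Step 4: stability of the direction.* At most $2t$ subjects have moved by time $t$. Applying (10) with $T=q(t)$ gives $\theta^\top(S_0-S_t)\le J(t)+C\Gamma$. Together with (9), this yields $\|S_t\|-\theta^\top S_t\le C\Gamma$. For $t<K$ we have $\|S_t\|\ge r/2$, so

$$\|\theta_t-\theta\|\le C\sqrt{\Gamma/r}+C\sqrt{\ell/n}\le C\delta^{3/40}.$$

Suppose the search switches treated subject $i$ with control $j$ at time $t$. Replacing $i$ by the treated subject found in Step 1 cannot improve this switch. Therefore $\theta_t^\top x_i\ge q(t+1+m)-C\ell/r$, and the same bound holds for $-\theta_t^\top x_j$. If $p\le n^{1/12}$, then $\delta^{3/40}\sqrt\ell\to0$, so replacing $\theta_t$ by $\theta$ costs $o(1)$. This proves part 3. ∎

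The second lemma lets us treat the initial imbalance as Gaussian even after conditioning on $X$. Let $G\sim N(0,I_p)$ be independent of everything else, and put

$$\tilde Z:=\sqrt{1-n^{-4}}\,S_0/\sqrt n+n^{-2}G.$$

We add the bound $\|G\|\le C\sqrt\ell$ to $\mathcal G$. Then $\|\sqrt n\tilde Z-S_0\|\le1$ on $\mathcal G$.

**Lemma 2.** *Let $p\le n^{1/12}$, and let $\chi_X^2$ be the chi-square divergence of the law of $\tilde Z$ given $X$ from $N(0,I_p)$. Then $\mathbb E[\chi_X^2]\le Cp^2/n$. For any function $F$ with values in $[0,\bar F]$, possibly depending on $X$,*

$$\mathbb E_X[F(\tilde Z)]\le2\,\mathbb E_X[F(G)]+\bar F\chi_X^2.\tag{11}$$

**Proof.** Take two conditionally independent copies of $\tilde Z$. Given their starting allocations $w,w'$, they are jointly normal with coordinatewise correlation $\varrho=(1-n^{-4})w^\top w'/n$. Evaluate their joint density at $(z,z)$, divide by the $N(0,I_p)$ density, and integrate over $z$. This gives

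$$1+\mathbb E[\chi_X^2]=\mathbb E\big[(1-\varrho)^{-p}\big].$$

By (7), the event $|\varrho|>1/2$ contributes at most $2n^{4p}e^{-n/16}$. On its complement, $(1-\varrho)^{-p}\le e^{p\varrho+p\varrho^2}$. Since $\varrho$ is symmetric, this part contributes at most $\mathbb E[e^{2p^2\varrho^2}]\le1+Cp^2/n$.

Finally, Cauchy–Schwarz bounds the left side of (11) by $\mathbb E_X[F(G)]+\chi_X(\bar F\,\mathbb E_X[F(G)])^{1/2}$, which implies (11). ∎

### A.3 Proof of Theorem 1

Here $p\ge c\log^2n$ and $L\asymp\log n$. The variable $\zeta_1$ is asymptotically standard normal, and $\mathbb E[e^{C|\zeta_1|}]$ is bounded for each fixed $C$.

Put $U:=X/\sqrt n$ and $V:=DX/\sqrt n$. In operator norm and in probability,

$$U^\top U-I\to0,\quad U^\top V-I\to0,\quad V^\top V-e^\gamma I\to0,\quad \frac{U^\top\mathbf 1}{\sqrt n}\to0,\quad \frac{V^\top\mathbf 1}{\sqrt n}\to0.\tag{12}$$

Indeed, rotational invariance gives $\mathbb E[\rho_1^jx_1]=0$ and $\mathbb E[\rho_1^jx_1x_1^\top]=\mathbb E[\rho_1^j\|x_1\|^2/p]\,I$. The scalar factor tends to $1,1,e^\gamma$ for $j=0,1,2$. Each entry in (12) has variance $O(1/n)$, and $p^2/n\to0$.

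*Step 1: decomposition.* Add to $\mathcal G$ the requirement

$$\big|\,\|\tilde Z\|/\sqrt p-1\big|\le(\log n)^{-1/4},\tag{13}$$

which fails with probability $o(n^{-10})$. Apply Lemma 1 with $s=\sqrt n\tilde Z$. Then $R$ is a function of $\|\tilde Z\|$, and uniformly under (13),

$$2\phi(R)=(1+o(1))\sqrt\delta,\qquad R^4/(2p)\to\gamma.\tag{14}$$

Let $f_R(y):=\mathrm{sign}(y)1\{|y|>R\}$. On $\mathcal G$,

$$-\mathcal R=\Delta-\frac1nDXS_0=e+\psi+\xi+DX\big(\sqrt\delta\,\theta-S_0/n\big),\tag{15}$$

where

$$e_i:=2W_i^0(1\{i\in A\}-1\{i\in B\}),\qquad \psi_i:=W_i^01\{|\theta^\top x_i|>R\},$$

$$\xi_i:=f_R(\theta^\top x_i)-\sqrt\delta\,\rho_i\,\theta^\top x_i.$$

Call a random vector $\omega$ *negligible* if $\sup_{\|u\|=1}\mathbb E_X[(u^\top\omega)^2;\mathcal G]\to0$ in probability. To prove (3), it suffices to show that the four terms in (15) are negligible.

The last term equals $(N/\|s\|-1)VU^\top W^0$ plus a vector of norm $O(n^{-1/2})$. It is negligible by (12) and (13).

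*Step 2: the terms $e$ and $\psi$.* Let $T$ be one coordinate of a uniform unit vector in $\mathbb R^p$, so that $\mathbb P(|T|>t)\le2e^{-pt^2/2}$. Since $\max_i\|x_i\|^2/p\to1$, Lemma 2 shows that, with probability tending to one,

$$\pi_*:=\max_i\mathbb P_X\big(|\theta^\top x_i|\ge R_-\big)\le\delta^{1/2-o(1)}.$$

For a unit vector $u$, we have $(u^\top e)^2\le4|A\triangle B|\sum_{i\in A\cup B}u_i^2$. By Lemma 1,

$$\mathbb E_X[(u^\top e)^2;\mathcal G]\le CN\delta^{1/10}\sqrt L\,\pi_*\le p\,\delta^{1/10-o(1)}\le n^{-1/120+o(1)}.$$

As $\theta$ and $R$ vary, there are at most $(n+1)^{2(p+1)}$ sets of the form $\{i:|\theta^\top x_i|>R\}$. Apply (7) to the restriction of $u$ to each of them. Except with conditional probability $n^{-10}$,

$$(u^\top\psi)^2\le Cp\log n\sum_iu_i^2\,1\{|\theta^\top x_i|>R\}.$$

Thus $\mathbb E_X[(u^\top\psi)^2;\mathcal G]\le Cp\,\pi_*\log n+n^{-9}\to0$.

*Step 3: the term $\xi$ for a uniform direction.* Fix a value of $R$ allowed by (13), and let $\theta$ be uniform on the sphere and independent of $X$. All bounds in this step are uniform in $R$.

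View the $\xi_i$ as i.i.d. random elements of $L^2$ of the sphere, and put $\mathcal C:=\mathbb E[\xi_1\otimes\xi_1]$. Let $P_j$ be the Gegenbauer polynomials for this sphere, normalized by $P_j(1)=1$, and put

$$\mu_j(d):=\mathbb E[f_R(dT)P_j(T)].$$

By the Funk–Hecke formula (Atkinson and Han, 2012, Chapter 2), $\mathcal C$ acts as a scalar on the spherical harmonics of each degree $j$. With $d:=\|x_1\|$, this scalar is

- zero for even $j$;
- $\mathbb E[(\mu_1(d)-\rho_1d/N)^2]$ for $j=1$;
- $\mathbb E[\mu_j(d)^2]$ for odd $j\ge3$.

The density of $T$ is $c_p(1-t^2)^{(p-3)/2}$ with $c_p\sim\sqrt{p/(2\pi)}$. Hence

$$\mu_1(d)=\frac{2c_p}{p-1}\Big(1-\frac{R^2}{d^2}\Big)_+^{(p-1)/2}.$$

For $d^2=p+\zeta_1\sqrt{2p}$ with $\zeta_1$ bounded,

$$\frac{p-1}2\log\Big(1-\frac{R^2}{d^2}\Big)=-\frac{R^2}2+\frac{R^2}{\sqrt{2p}}\,\zeta_1-\frac{R^4}{4p}+o(1).$$

By (14), this gives $\sqrt n\,\mu_1(d)=\rho_1+o(1)$. For all $d$, the inequalities $1-y\le e^{-y}$ and $p/d^2\ge2-d^2/p$ give $\sqrt n\,\mu_1(d)\le Ce^{C|\zeta_1|}$. By uniform integrability, the scalar for $j=1$ is $o(1/n)$.

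For higher degrees, use Laplace's representation $P_j(t)=\mathbb E[(t+\mathrm i\sqrt{1-t^2}\,T')^j]$, where $T'$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The base has modulus at most one, so for all $j\ge3$,

$$|P_j(t)|\le C(t^2+1/p)^{3/2}.$$

Now $\mathbb P(|T|>C\sqrt{\log n/p})\le n^{-2}$ and $\mathbb P(|T|>R/d)\le d\mu_1(d)/R$. Therefore

$$\sqrt n\,\sup_{j\ge3}|\mu_j(d)|\le C\,\frac{\log n}p\,e^{C|\zeta_1|}+n^{-3/2}.$$

It follows that $n\|\mathcal C\|\to0$.

The same bounds give $\|\xi_i\|_{L^2}^2\le C\sqrt\delta\,e^{C|\zeta_i|}$. Taking fourth moments of these variables yields $\mathbb E[\max_i\|\xi_i\|_{L^2}^2]\le Cn^{1/4}\sqrt\delta$.

Rudelson's (1999) inequality, applied in the span of $n$ fixed vectors, states that for independent random signs

$$\mathbb E\Big\|\sum_i\pm\,\xi_i\otimes\xi_i\Big\|\le C\sqrt{\log n}\,\max_i\|\xi_i\|_{L^2}\Big\|\sum_i\xi_i\otimes\xi_i\Big\|^{1/2}.$$

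Symmetrization and Cauchy–Schwarz then give

$$\mathbb E\Big\|\sum_i\xi_i\otimes\xi_i\Big\|\le2n\|\mathcal C\|+C\log n\;\mathbb E\big[\max_i\|\xi_i\|_{L^2}^2\big]\to0.$$

The operator on the left has the same norm as the Gram matrix $\mathbb E_X[\xi\xi^\top]$.

*Step 4: the term $\xi$ for the actual direction.* Regard $\xi$ as a function of $\tilde Z$, set to zero when (13) fails. A standard normal vector has independent length and direction. So Step 3 and convexity of the norm give $\|\mathbb E_X[\xi(G)\xi(G)^\top]\|\to0$ in probability.

By (G2) and (12), $\sup_z\|\xi(z)\|^2\le CN$ with probability tending to one. Apply (11) with $F=(u^\top\xi)^2$. Since $Np^2/n\to0$, the term $\xi$ is negligible. This proves (3).

*Step 5: the spectrum.* The covariance matrix of $W^0$ is $\frac n{n-1}(I-\mathbf 1\mathbf 1^\top/n)$. By (3) and (12), up to terms of vanishing operator norm,

$$\Sigma_W=(I-VU^\top)(I-UV^\top)-\frac{\mathbf 1\mathbf 1^\top}n=I-\frac{\mathbf 1\mathbf 1^\top}n-UU^\top+(V-U)(V-U)^\top.$$

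Equation (12) also gives $\|H-\mathbf 1\mathbf 1^\top/n-UU^\top\|\to0$, which proves (4). Finally, it gives $H(V-U)\to0$ and $(V-U)^\top(V-U)-(e^\gamma-1)I\to0$. The eigenvalue limits follow from Weyl's inequality. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Here $L\sim\log n$ and $L^2/p\to\infty$. Let $O:=\{i:\|x_i\|^2>p+L/2\}$. The chi-square tail bound gives

$$\mathbb E|O|\le n\exp\{-c\min(L,L^2/p)\}=o(n_*),\qquad n_*:=\frac{np}{p+L}.\tag{16}$$

Put $Q(w):=\sum_{i\in O}w_ix_i/\|x_i\|$. Apply Lemma 1 with $s=S_0$ on the event $\mathcal G\cap\{\|S_0\|\ge N/3\}$. By Lemma 2, this event has conditional probability at least $1/3$, with probability tending to one.

For a fixed direction, a Gaussian vector whose projection exceeds $R$ has squared norm at least $R^2$ plus an independent chi-square variable with $p-1$ degrees of freedom. By Chebyshev's inequality, this exceeds $p+L/2$ with probability tending to one. So (G2) gives

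$$|B\cap O|\ge n\bar\Phi(R)/2-2m\ge cN/R.$$

Using (G1) and part 2 of Lemma 1,

$$\theta^\top\big(Q(W^0)-Q(W)\big)=2\sum_{i\in A\cap O}\frac{y_i}{\|x_i\|}\ge\frac{cN}{\sqrt{p+L}}-2|A\triangle B|\ge c\sqrt{n_*}.$$

Also $\mathbb E_X\|Q(W^0)\|^2\le2|O|$. By (16), it follows that $\mathbb E_X\|Q(W)\|^2\ge cn_*$ with probability tending to one.

For a unit vector $b$, let $u^b_i:=\mathrm{sign}(b^\top x_i)1\{i\in O\}$. Averaging over uniform $b$ gives

$$\mathbb E_b\big[b\,W^\top u^b\big]=\mathbb E|b_1|\;Q(W),\qquad \mathbb E|b_1|\ge c/\sqrt p.$$

The functions $\sqrt p\,b_1,\dots,\sqrt p\,b_p$ are orthonormal, so Bessel's inequality yields $\mathbb E_b[(W^\top u^b)^2]\ge c\|Q(W)\|^2$. Hence some $b$, depending on $X$, satisfies $(u^b)^\top\Sigma_Wu^b\ge cn_*$.

Either the positive or the negative part of $u^b$ is then a vector $v\in\{0,1\}^n$ with

$$v^\top\Sigma_Wv\ge cn_*,\qquad \|v\|^2\le|O|=o_P(n_*).\tag{17}$$

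Thus $\lambda_{\max}\to\infty$. For $p_T=p_C=v$ we have $\nu_n^2=0$, and the quadratic form in (1) is at most $2\|v\|^2$ under BCRD. So the variance ratio diverges. ∎

**Proof of Corollary 1.** Pass to subsequences along which $\log^2n/(2p)$ converges in $[0,\infty]$. The claims about $\lambda_{\max}$ follow from Theorems 1 and 2.

Let $\Lambda$ be the largest absolute row sum. Since $\Lambda\ge\lambda_{\max}$, it diverges when the limit is infinite. When the limit is finite, part 1 of Lemma 1 gives $\mathbb E_X\|X^\top W\|^2=o_P(np)$. On the other hand, with probability tending to one,

$$\mathbb E_X\|X^\top W\|^2\ge\sum_i\|x_i\|^2-n\Lambda\max_{i\ne j}|x_i^\top x_j|\ge\frac{np}2-Cn\Lambda\sqrt{p\log n}.$$

Hence $\Lambda\ge c\sqrt{p/\log n}\to\infty$. ∎

### A.5 Proof of Theorem 3

By the subsequence criterion, we may fix covariates for which (3), (4), (12) and the first bound in (G1) hold. Passing to a further subsequence, we may assume that $\nu_n^2$ and $v^\top\Sigma_Wv/n$ converge.

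Write $Y=v+W\odot\eta+\varepsilon$. Then

$$\frac{\sqrt n}2(\hat\tau-\tau)=\frac{W^\top v}{\sqrt n}+\frac{W^\top\varepsilon}{\sqrt n}.\tag{18}$$

By (3), $W^\top v=\tilde v^\top W^0+o_{L^2}(\sqrt n)$, where $\tilde v:=v-X(X^\top Dv/n)$. By (12), $\|X^\top Dv/n\|\le C$. Hence $\max_i|\tilde v_i|=O(\sqrt\ell)=o(\sqrt n)$.

Hájek's (1960) theorem states that a sum under BCRD is asymptotically normal when its largest centered coefficient is negligible relative to its standard deviation. So the first term in (18) has a centered normal limit with variance $\lim v^\top\Sigma_Wv/n$. If this variance is zero, the term vanishes in $L^2$.

Given $W$, the $\varepsilon_i$ are independent, centered and bounded. Their variances sum to $n\nu_n^2$ plus a linear form in $W$ with bounded coefficients. That form is $O_P(\sqrt n)$ because $\lambda_{\max}$ is bounded. Conditionally on $W$, the second term in (18) therefore has a normal limit with nonrandom variance $\lim\nu_n^2$. Together with (1), this proves asymptotic normality.

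Next, expand

$$\begin{aligned}Y^\top\Sigma_WY={}&v^\top\Sigma_Wv+(W\odot\eta)^\top\Sigma_W(W\odot\eta)+\varepsilon^\top\Sigma_W\varepsilon\\&+2W^\top(\eta\odot\Sigma_Wv)+2\varepsilon^\top\Sigma_W(v+W\odot\eta).\end{aligned}$$

The last two terms have mean zero and variance $O(n)$. Since $\Sigma_W$ has unit diagonal, $\varepsilon^\top\Sigma_W\varepsilon$ has conditional mean $n\nu_n^2+O_P(\sqrt n)$. Its conditional variance is at most $C\,\mathrm{tr}(\Sigma_W^2)=O(n)$. This proves (6).

The additional term in (6) lies between $0$ and $4\lambda_{\max}\|\eta\|^2/n$, which gives both coverage claims. ∎

### A.6 Proof of Theorem 4

Put $Z_b:=b^\top S_0/\sqrt n$. The main task is to show that

$$\mathbb E\Big[\big(\Delta^\top v/\sqrt n-\Psi_\kappa(Z_b)\big)^2\Big]\to0.\tag{19}$$

If $\kappa=0$, then $|\Delta^\top v|\le4K$, and Lemma 1 gives $\mathbb E[K^2]\le C+Cnp/L=o(n)$. So assume that $\kappa>0$, in which case $p\to\infty$.

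The search is unchanged when all covariates are rotated. Hence the left side of (19) does not depend on $b$, and we may take $b$ uniform on the sphere and independent of everything else.

*Step 1: an independent version of $B$.* Put

$$z_i:=W_i^0x_i-S_0/n+G/\sqrt n.$$

These are independent $N(0,I_p)$ vectors, independent of $(W^0,S_0)$. Let $\theta:=S_0/\|S_0\|$, and define $R_0>0$ by $2n\phi(R_0)=N$. Put

$$B^*:=\{i:\theta^\top z_i>R_0\},\qquad \Delta_i^*:=2W_i^01\{i\in B^*\}.$$

Apply Lemma 1 with $s=S_0$. On $\mathcal G$, the difference $y_i-\theta^\top z_i$ does not depend on $i$ and is $O(\sqrt{\ell/n})$. Also $|\bar\Phi(R)-\bar\Phi(R_0)|\le C|\phi(R)-\phi(R_0)|/\sqrt L$. So (G2) and Lemma 1 show that $k:=|A\triangle B^*|$ satisfies

$$\omega:=\frac{k\sqrt L}N\le C\Big|\frac{\|S_0\|}N-1\Big|+o(1).$$

In particular, $\mathbb E[\omega^2;\mathcal G]\to0$.

*Step 2: replacing $\Delta$ by $\Delta^*$.* Let $e:=\Delta-\Delta^*$ and $F(b):=\sum_ie_ig(b^\top x_i)$. The Poincaré inequality on the sphere states that

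$$\mathrm{Var}_b[F]\le\frac{\mathbb E_b\|\nabla F\|^2}{p-1}.$$

Since $g$ is Lipschitz, (G3) bounds this gradient.

For the mean, $\mathbb E_b[g(b^\top x)]$ is a $C/\sqrt p$-Lipschitz function of $\|x\|$. Compare it with its value at $\|x\|=\sqrt p$ and use (G3) again. On $\mathcal G$ we obtain

$$\mathbb E_b[F^2]\le C\Big(\sum_ie_i\Big)^2+\frac Cp\Big(k\ell+k^2\log\frac{en}k\Big)\le C\Big(\sum_ie_i\Big)^2+Cn(\omega+\omega^2).$$

The sum $\sum_ie_i=-\sum_i\Delta_i^*$ has mean zero and variance at most $4n\bar\Phi(R_0)=o(n)$. Thus $\mathbb E[(\Delta^\top v-\Delta^{*\top}v)^2]=o(n)$.

*Step 3: evaluating $\Delta^{*\top}v$.* Replacing $b^\top x_i$ by $W_i^0b^\top z_i$ changes this sum by at most $C|B^*|(|Z_b|+|b^\top G|)/\sqrt n$, which is $o(\sqrt n)$ in $L^2$. Given $(W^0,S_0,b)$, the resulting sum has independent terms and variance at most $4n\bar\Phi(R_0)=o(n)$.

Write $t:=b^\top\theta$ and $g_t(y):=\mathbb E[g(y+\sqrt{1-t^2}\,Z)]$. The conditional mean is

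$$n\int_{R_0}^\infty\big[g_t(ty)-g_t(-ty)\big]\phi(y)\,dy=\sqrt n\,(\sqrt p\,t)\int_{R_0}^\infty d_t(ty)\,\frac{y\phi(y)}{\phi(R_0)}\,dy,$$

where $d_t(y):=[g_t(y)-g_t(-y)]/(2y)$. This function is bounded, and it extends continuously in $(t,y)$ to all $|t|<1$ and $y\in\mathbb R$.

Under the density $y\phi(y)/\phi(R_0)$ on $(R_0,\infty)$, the variable $y^2-R_0^2$ is exponential with mean two. Since $R_0^2=\log(n/p)+O(1)$, we have $y/\sqrt p\to\kappa^{-1/2}$ in probability. Moreover, $t\to0$ and $\sqrt p\,t-Z_b\to0$ in $L^2$. So the conditional mean divided by $\sqrt n$ equals

$$Z_b\,d_0(Z_b/\sqrt\kappa)+o_{L^2}(1)=\Psi_\kappa(Z_b)+o_{L^2}(1).$$

This proves (19).

*Step 4: conclusion.* Return to a fixed $b$. By Markov's inequality, (19) also holds conditionally on $X$, in probability.

By Hájek's theorem and the Cramér–Wold device, $(v^\top W^0/\sqrt n,Z_b)$ converges conditionally to a centered normal pair. Its variances are $\mathrm{Var}[g(Z)]$ and $1$, and its covariance is $\beta$. By (7), the fourth moments are bounded, and $|\Psi_\kappa(z)|\le C|z|$. Hence $W^\top v/\sqrt n$ converges in law and in second moment to

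$$\big(\mathrm{Var}[g(Z)]-\beta^2\big)^{1/2}Z'+\beta Z-\Psi_\kappa(Z).$$

Finally, $W$ differs from $W^0$ in $o_P(n)$ entries. The conditional variance of the second term in (18) therefore tends to $\lim\nu_n^2$. As in Section A.5, that term contributes an independent normal limit. The variance formula follows from (1). ∎

### A.7 Proof of Proposition 1

Let $W'$ be the output of the longer search. Let $W$ be the allocation at which the same run first meets the tolerance $a=p\delta^{1/10}$. Then $r=N\delta^{1/20}\le n^{119/240}$.

On $\mathcal G$, Equation (8) shows that each switch lowers $\|S_t\|_*$ by at least one while $\|S_t\|_*\ge\ell$. So the search reaches $\|S_t\|_*<\ell$ within $r+1$ further switches, and $t$ stays in the range where (8) applies. Each later switch lowers $\|S_t\|_*^2$ by more than $n^{-1/5}$, so there are at most $\ell^2n^{1/5}$ of them.

Thus $W$ and $W'$ differ in $O(n^{119/240})$ entries on $\mathcal G$. With probability tending to one,

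$$\sup_{u\in[-1,1]^n}\Big|(u^\top\Sigma_{W'}u)^{1/2}-(u^\top\Sigma_Wu)^{1/2}\Big|\le Cn^{119/240}=o\big(\sqrt{n/\log n}\big).$$

This transfers Equation (5), the bound (17), and the variance limit in Theorem 4.

Now use the same potential outcomes for both designs. The two response vectors differ in $o(\sqrt n)$ entries, so the two estimators differ by $o_P(n^{-1/2})$. This transfers the limit laws. Under the assumptions of Theorem 3, $\|\Sigma_W\|$ is bounded. The last display then shows that each term in (6) changes by $o_P(1)$, which transfers the coverage claims. ∎
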